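# Homotopic Residual Correction with a Single Shift

Claude

*Autonomous unpublished manuscript*

**Summary:** Let $M$ be a Hermitian matrix, possibly indefinite, whose eigenvalues are known to have moduli in $[1/\kappa,1]$. Pan, Kunin, Rosholt, and Cebecioğlu estimated that a homotopy with $H$ stages inverts $M$ to residual norm $\epsilon$ in $\log_p\kappa+\gamma+O(H)$ correction steps of order $p$, where $\gamma=\lceil\log_p\ln(1/\epsilon)\rceil$. We prove the bound $\lceil\log_p(40\kappa)\rceil+\gamma$ with a single imaginary shift. The proof consists of one scalar inequality and one matrix identity. The same identity handles their prescribed step sizes, shifts by a positive definite matrix, and, for invertible displacement operators, compression at every step. In the indefinite case $p$ must be the algebraic order of the step: we show that scaled Newton's steps cannot be counted as steps of order four. All computations are in exact complex arithmetic.

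**Key Words:** residual correction, Newton's iteration, homotopy, indefinite matrices, displacement rank

**AMS Math. Subject Classification:** 65F10, 65F30

# 1 Introduction

## 1.1 The estimate to be proved

A *residual correction (RC) step* of order $p$ changes an approximate inverse so that its residual is raised to the power $p$. For an indefinite Hermitian matrix $M$, the classical initial approximation is a multiple of $M$. This squares the condition number $\kappa$, and about $2\log_p\kappa$ steps pass before convergence becomes rapid.

The report [PKRC01] removes the factor 2 by a *homotopic RC (HRC) process*, which inverts a sequence of shifted matrices ending in $M$. Its main result is not set as a numbered theorem. It is the estimate

$$\log_p\kappa+\gamma+O(H) \tag{1.1}$$

for the total number of RC steps, derived in Sections 5–8 of the report and displayed for order four in its Table 8.1. Here $H$ counts the homotopic steps, and $\gamma$ counts the final refinement steps.

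That derivation solves a recurrence for the shifts, divides the work at each shift into two phases, and sums approximate counts over the path. It treats definite and indefinite inputs separately.

## 1.2 One shift suffices

We give a proof that needs none of these stages. Write $i=\sqrt{-1}$. For small $s>0$, the product

$$(\lambda-i)(\lambda+is)$$

has real part $\lambda^2+s$. For real $\lambda$ this is at least $s$, which is *linear* in the shift. Consequently $(M-iI)/2$ is already an adequate initial approximation to $(M+isI)^{-1}$. If $s$ is a small multiple of $1/\kappa$, that inverse is in turn an adequate initial approximation to $M^{-1}$. The result, Theorem 3.1, is (1.1) with an absolute constant in place of $O(H)$.

One reading of (1.1) has to be excluded. The report also assigns order four to scaled Newton's steps, whose algebraic order is two. For positive definite matrices this gives the correct leading term. For indefinite matrices it does not, whatever the shifts (Theorem 7.1). Thus the factor 2 is gained over unscaled steps of the same order, but not over the scaled iteration of [PS91].

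## 1.3 Related works

RC steps go back to [S33], and higher orders are treated in [IK66]. The classical initialization is studied in [B-I66] and [SS74], and scaling in [PS91]. Homotopy combined with displacement compression is due to [P92]. The two compression policies used below are analyzed in [PRW02].

The closest work is [PKRC01], from which we take the imaginary shift and the step rule of Section 4. A journal article on the same subject is [PKRK06]. Its text was not available to us, and our comparisons refer to the report.

Our initial approximation has a counterpart in optimization. With $S=sI-iM$, its residual equals $I-\frac{1+s}{2}S+\frac12S^2$. This is the iteration matrix of an extragradient method [K76] with two step sizes. Contraction rates linear in $s$ are known for such methods [T95], [AMLG20], and inequality (3.2) is an elementary instance of that phenomenon. Our contribution is to use it in place of the homotopic path. No result from these papers is assumed in our proofs.

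## 1.4 Organization of the paper

Sections 2 and 3 contain the whole proof of the main estimate. Sections 4–6 recover the supplementary results of [PKRC01] on prescribed step sizes, compression, and more general shifts. Section 7 deals with scaling and gives the lower bound. Section 8 concludes.

# 2 Residual Correction Steps and a Change of the Matrix

All matrix norms are spectral norms. Throughout, $M$ is an $n\times n$ Hermitian matrix whose eigenvalues satisfy

$$1/\kappa\le|\lambda|\le1. \tag{2.1}$$

Given bounds $0<\lambda^-\le|\lambda|\le\lambda^+$, division by $\lambda^+$ yields (2.1) with $\kappa=\lambda^+/\lambda^-$. Fix an integer $p\ge2$ and $0<\epsilon\le1/e$, and put $\gamma=\lceil\log_p\ln(1/\epsilon)\rceil$.

An RC step for a matrix $N$ is the update

$$X\leftarrow(I+R+\dots+R^{p-1})X,\qquad R=I-XN.$$

The new residual is $I-(I+\dots+R^{p-1})(I-R)=R^p$. Hence

$$j\text{ steps turn the bound }\|R\|\le e^{-a}\text{ into }\|R\|\le e^{-ap^j}. \tag{2.2}$$

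To pass from a non-singular $N$ to another matrix $N'$, we use the identity

$$I-XN'=N^{-1}(N-N')+(I-XN)\,N^{-1}N'. \tag{2.3}$$

# 3 An HRC Algorithm with One Shift and the Number of Its Steps

**Algorithm 3.1.**

**Input:** a Hermitian matrix $M$ and a number $\kappa$ satisfying (2.1), an order $p$, and a tolerance $\epsilon$.

**Initialization:** Set

$$s=\frac1{5\kappa},\qquad N=M+isI,\qquad X=\tfrac12(M-iI). \tag{3.1}$$

**Computations:** Perform $\lceil\log_p(40\kappa)\rceil$ RC steps for $N$, and then $\gamma$ RC steps for $M$.

**Output:** $X$.

**Theorem 3.1.** *For every Hermitian $M$ satisfying (2.1), Algorithm 3.1 achieves $\|I-XM\|\le\epsilon$ in $\lceil\log_p(40\kappa)\rceil+\gamma$ RC steps.*

**Proof.** Initially $XN$ is a polynomial in $M$, and hence normal. Its eigenvalues are $z=\frac12(\lambda-i)(\lambda+is)$. Since $|\lambda|\le1$ and $s\le1$,

$$|z|^2=\frac{\lambda^2+1}{2}\cdot\frac{\lambda^2+s^2}{2}\le\frac{\lambda^2+s}{2}=\operatorname{Re}z.$$

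Therefore

$$|1-z|^2=1-2\operatorname{Re}z+|z|^2\le1-\operatorname{Re}z\le1-s/2, \tag{3.2}$$

and so $\|I-XN\|\le e^{-s/4}$. As $40\kappa=8/s$, the steps for $N$ yield $\|I-XN\|\le e^{-2}$ by (2.2).

Next, $|\lambda+is|\ge|\lambda|$ gives $\|N^{-1}\|\le\kappa$ and $\|N^{-1}M\|\le1$. By (2.3),

$$\|I-XM\|\le s\kappa+e^{-2}=\tfrac15+e^{-2}<e^{-1}.$$

The last $\gamma$ steps reduce this to at most $e^{-p^\gamma}\le\epsilon$. □

Table 3.1: **Numbers of RC steps for a Hermitian indefinite matrix**

| order | classical start, no shift | estimate of [PKRC01] | Theorem 3.1 |
|---|---|---|---|
| $p$ | $2\log_p\kappa+\gamma+O(1)$ | $\log_p\kappa+\gamma+O(H)$ | $\lceil\log_p(40\kappa)\rceil+\gamma$ |
| $4$ | $\log_2\kappa+\gamma+O(1)$ | $0.5\log_2\kappa+\gamma+O(H)$ | $\le0.5\log_2\kappa+\gamma+4$ |

**Remark 3.1.** The theorem covers any square matrix $W$ with singular values in $[1/\kappa,1]$, through the standard embedding $M=\left(\begin{smallmatrix}0&W\\W^*&0\end{smallmatrix}\right)$. This $M$ satisfies (2.1), and $I-X_{21}W$ is a diagonal block of $I-XM$.

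# 4 Homotopic Steps with a Prescribed Tolerance

The report lets the user prescribe a tolerance $\theta\in(0,1)$ for every homotopic step. We now prove (1.1) for that process too. The count of homotopic steps follows the report's argument, and (2.3) makes the count of RC steps exact.

Take $\omega=i$. If $M$ is positive definite, $\omega=1$ is also allowed. Write $M(t)=M+\omega tI$ and $\sigma(t)=|1/\kappa+\omega t|$. The quantity $|\lambda+\omega t|$ increases with both $|\lambda|$ and $t\ge0$. So for $0\le t'\le t$,

$$\|M(t)^{-1}\|\le\frac1{\sigma(t)},\qquad\|M(t)^{-1}M(t')\|\le1,\qquad\operatorname{cond}M(t)\le\frac{|1+\omega t|}{\sigma(t)}\le\kappa. \tag{4.1}$$

Define

$$t_0=1/\theta,\qquad t_{h+1}=\max\{0,\ t_h-\theta\sigma(t_h)\},\qquad M_h=M(t_h), \tag{4.2}$$

and let $H$ be the first index with $t_H=0$. Start from $X=I/(\omega t_0)$, for which $\|I-XM_0\|\le\theta$. By (2.3) and (4.1), every matrix $X$ satisfies

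$$\|I-XM_{h+1}\|\le\theta+\|I-XM_h\|. \tag{4.3}$$

In particular, $\|I-M_h^{-1}M_{h+1}\|\le\theta$.

**Theorem 4.1.** *Let $b=1/(1-\theta)$, $\alpha=\lceil\log_p(2b)\rceil$, and $\beta=\lceil\log_p\ln(2b)\rceil$. Then*

$$H\le1+\lceil\log_b(\kappa/\theta^2)\rceil,\qquad\text{and}\qquad H=\lceil\log_b(1+\kappa/\theta)\rceil\ \text{ if }\omega=1.$$

*Performing $\alpha+\beta$ steps for each of $M_0,\dots,M_{H-1}$ and $\alpha+\gamma$ steps for $M$ achieves $\|I-XM\|\le\epsilon$. The total number of steps is at most*

$$\log_p\kappa+\gamma+(\beta+2)H+\log_p(b^3/\theta^2)+2,$$

*which is (1.1) for each fixed $\theta$.*

**Proof.** Since $\sigma(t)\ge\max\{t,1/\kappa\}$, we have $t_h\le b^{-h}/\theta$, and $t_h\le\theta/\kappa$ implies $t_{h+1}=0$. This proves the first bound. If $\omega=1$, each step divides $t_h+1/\kappa$ by $b$ until the maximum in (4.2) takes effect, which gives the formula for $H$.

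Put $\nu=1/(2b)$. Suppose a stage starts with residual norm at most $\theta+\nu=1-\nu\le e^{-\nu}$. Then $\alpha$ steps bring it to $1/e$, and $\beta$ more bring it to $\nu$. By (4.3), the next stage again starts with at most $\theta+\nu$. At the last stage, $\gamma$ steps take $1/e$ to $\epsilon$.

The total is $(H+1)\alpha+H\beta+\gamma$. It remains to substitute $\alpha\le\log_pb+2$ and $(H-2)\log_pb\le\log_p(\kappa/\theta^2)$. □

# 5 HRC Processes with Compression at Every Step

## 5.1 The error caused by compression

For a matrix $N=M(t)$ and fixed operator matrices $A$ and $C$, write

$$D=AN-NC,\qquad L(W)=CW-WA.$$

Assume that $L$ is invertible and that $\operatorname{rank}D\le r$ for all $t\ge0$. Direct multiplication shows that $L(N^{-1})=-N^{-1}DN^{-1}$, so this matrix also has rank at most $r$.

An approximate inverse $Y$ is *compressed* to a matrix $X$ with $\operatorname{rank}L(X)\le r$ in one of two ways:

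- *Truncation:* $L(X)$ is the SVD of $L(Y)$ truncated to $r$ terms. This is a nearest matrix of rank at most $r$ [GL96].
- *Substitution:* $L(X)=-YDY$.

The next bounds are of the kind given in [PRW02]. We prove them directly.

**Proposition 5.1.** *Both policies satisfy*

$$\|I-XN\|\le\eta\,\|I-YN\|\quad\text{whenever the right-hand side is at most }1. \tag{5.1}$$

*Here $\eta=2\|L\|\|L^{-1}\|\kappa$ for truncation, and $\eta=3(\|A\|+\|C\|)\|L^{-1}\|\kappa^2$ for substitution.*

**Proof.** In both cases $\eta\ge1$, so $\rho=\|I-YN\|\le1$. Put $E=Y-N^{-1}$. Then $\|E\|\le\rho\|N^{-1}\|$ and $\|Y\|\le2\|N^{-1}\|$. Also,

$$\|I-XN\|\le\|N\|\,\|L^{-1}\|\,\|L(X)-L(N^{-1})\|.$$

For truncation, $L(X)$ is at least as close to $L(Y)$ as $L(N^{-1})$ is, so the last factor is at most $2\|L\|\|E\|$. For substitution, it equals $\|EDY+N^{-1}DE\|\le3\rho\|D\|\|N^{-1}\|^2$. Now use $\|D\|\le(\|A\|+\|C\|)\|N\|$ and $\operatorname{cond}N\le\kappa$. □

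**Remark 5.1.** The argument for truncation applies to any invertible linear $L$ with $\operatorname{rank}L(N^{-1})\le r$. This includes Stein operators, where $D=N-ANC$ and $L(W)=W-CWA$. For these, substitution sets $L(X)=CYDC^{-1}Y$ if $C$ is non-singular, or $L(X)=YA^{-1}DYA$ if $A$ is. The same proof works with $\|A\|+\|C\|$ replaced by $1+\|A\|\|C\|$ times $\operatorname{cond}C$ or $\operatorname{cond}A$, respectively.

## 5.2 Convergence and cost

A *compressed step* is an RC step followed by compression.

**Theorem 5.1.** *Let (5.1) hold along the path with some $\eta\ge1$, and choose $\theta$ in (4.2) so that $\eta(2\theta)^{p-1}\le1/2$. Starting from $X=I/(\omega t_0)$, one compressed step for each of $M_1,\dots,M_H$ gives $\|I-XM\|\le\theta$. After $j$ further compressed steps for $M$, we have $\|I-XM\|\le2^{-p^j}$.*

**Proof.** By (4.3), a residual norm at most $\theta$ for $M_h$ is at most $2\theta$ for $M_{h+1}$. The compressed step returns it to at most $\eta(2\theta)^p\le\theta$.

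Let $\rho_j$ be the subsequent residual norms for $M$, and put $a=\eta^{1/(p-1)}\ge1$. Then $a\rho_0\le a\theta\le1/2$, and inductively $a\rho_{j+1}\le(a\rho_j)^p$. □

Let $Z_f$ denote the down-shift matrix with $f$ in its upper right corner, so that $Z_f^n=fI$.

**Corollary 5.1.** *Let $n\ge2$, let $M$ satisfy (2.1), and let $Z_1M-MZ_{-1}$ be given as a sum of $r-1$ matrices of rank one. Then a compressed $X$ with $\|I-XM\|\le\epsilon$ can be computed, with compression at every step, in*

$$O\big(r^2n\log n\,(\log(n\kappa)\log(2\kappa)+\log\ln(1/\epsilon))\big)\ \text{ flops}.$$

**Proof.** Take $A=Z_1$ and $C=Z_{-1}$. Since $A-C$ has rank one, $\operatorname{rank}D\le r$ along the path. Telescoping gives

$$\sum_{j=0}^{n-1}C^{n-1-j}L(W)A^j=C^nW-WA^n=-2W.$$

Thus $\|L^{-1}\|\le n/2$, and substitution satisfies (5.1) with $\eta=3n\kappa^2$.

Each rank-one term of $L(W)$ contributes a product of two Hankel matrices to this sum. Hence a compressed $X$, or its transpose, is multiplied by a vector in $O(rn\log n)$ flops using the FFT. Interchanging $A$ and $C$ shows the same for $N$. If $D=UV^T$, a compressed step needs only $YU$ and $V^TY$. Horner's rule computes these with $O(pr)$ such multiplications.

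Apply Theorem 5.1 with $\theta=1/4$ and $p=2+\lceil\log_2\eta\rceil$, so that $H=O(\log(2\kappa))$. One more step gives a residual norm $\rho\le\eta4^{-p}\le1/(16\eta)$. From then on, use compressed steps of order two, each of which replaces the bound on $\eta\rho$ by its square. □

For bounded $r$ and $\log\kappa=O(\log n)$, this is within the nearly linear bound that the report quotes from [P92].

# 6 Shifts by a Positive Definite Matrix

To preserve other structures, Section 10 of [PKRC01] uses paths $M+\omega tB$. Here $B$ is Hermitian positive definite and easy to invert. Scale $B$ so that its spectrum lies in $[1,k]$, and write

$$\tilde N=B^{-1/2}NB^{-1/2},\qquad\tilde X=B^{1/2}XB^{1/2}.$$

The path becomes $\tilde M+\omega tI$, and $\tilde M$ satisfies (2.1) with $k\kappa$ in place of $\kappa$. Moreover,

$$I-\tilde X\tilde N=B^{1/2}(I-XN)B^{-1/2}.$$

So RC steps commute with this change of variables, and the two residual norms differ by a factor of at most $\sqrt k$. This proves the following.

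**Corollary 6.1.** *Theorems 3.1 and 4.1 hold for shifts by $B$, with $\kappa$ replaced by $k\kappa$ and with $\gamma$ computed for $\epsilon/\sqrt k$. The initial approximations are $\frac12(B^{-1}MB^{-1}-iB^{-1})$ and $B^{-1}/(\omega t_0)$, respectively. Using the tolerance $\theta/\sqrt k$ in (4.2) ensures $\|I-M_h^{-1}M_{h+1}\|\le\theta$, with*

$$H\le1+\left\lceil\frac{\log(k^2\kappa/\theta^2)}{-\log(1-\theta/\sqrt k)}\right\rceil. \tag{6.1}$$

The square roots of $B$ are never computed. Theorem 5.1 also carries over, provided that the rank assumption holds along the new path. Indeed, Proposition 5.1 applies with $k^2\kappa\ge\operatorname{cond}(M+\omega tB)$ in place of $\kappa$, and (5.1) then holds for the transformed residuals with $k\eta$ in place of $\eta$.

**Remark 6.1.** The report's counts have $\theta/k$ in the denominator where (6.1) has $\theta/\sqrt k$. We do not reproduce them literally, for two reasons. Its formula (10.7) stays bounded as $k\to\infty$, whereas for $M=I$, $B=\operatorname{diag}(1,k)$, and $\omega=1$, a step within tolerance $\theta$ divides $1+kt$ by at most $1/(1-\theta)$. Its count for indefinite matrices is derived by replacing $(x^2+y^2)^{1/2}$ with the larger quantity $x+y$.

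# 7 Scaled Newton's Steps and a Lower Bound

A scaled Newton's step has the form $X\leftarrow c(2I-XN)X$.

For positive definite $M$, the leading term $0.5\log_2\kappa$ is attained by these steps with no shift. This is the Chebyshev acceleration of [PS91], and we include the argument for completeness. Let $\kappa>1$. Suppose that $XM$ is a real polynomial in $M$ with spectrum in $[1-\rho,1+\rho]$, where $\rho=1/\cosh u$. The step with $c=2/(2-\rho^2)$ replaces $\rho$ by $\rho^2/(2-\rho^2)=1/\cosh2u$.

The start $X=2I/(1+1/\kappa)$ has $\rho=(\kappa-1)/(\kappa+1)$. Then $\tanh(u/2)=1/\sqrt\kappa$, so $u\ge2/\sqrt\kappa$. After $\lceil\log_2(\sqrt\kappa\,\ln(1/\epsilon))\rceil$ steps, the residual norm is therefore at most $2\epsilon^2\le\epsilon$.

No such acceleration is possible for indefinite matrices. We use Bernstein's inequality [Z59, Chapter X]: a complex trigonometric polynomial $T$ of degree at most $d$ satisfies $\max|T'|\le d\max|T|$ on the real line.

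**Theorem 7.1.** *Let $M$ be diagonal with entries $\pm\sin(j\pi/2m)$, $j=1,\dots,m$, so that $\kappa=1/\sin(\pi/2m)$. Start from any $X=c_0I+c_1M$. Allow steps $X\leftarrow f(XN)X$, where $N=M+zI$ and $f$ is a polynomial of degree less than $p$, with $z$ and $f$ chosen freely at each step. Then at least $\log_p(\kappa/2\pi)$ steps are needed to reach $\|I-XM\|\le1/2$.*

**Proof.** By induction, after $l$ steps we have $X=g(M)$ with $1+\deg g\le d=2p^l$. Put $T(\varphi)=1-g(\sin\varphi)\sin\varphi$ and $\mu=\max|T|\ge T(0)=1$.

The maximum is attained in $[-\pi/2,\pi/2]$, and hence within $\pi/2m$ of one of the points $\pm j\pi/2m$. If $\|I-XM\|\le1/2$, then $|T|\le\mu/2$ at these points. Bernstein's inequality gives $\mu/2\le d\mu\pi/2m$. Thus $d\ge m/\pi\ge\kappa/\pi$. □

In particular, Newton's steps, however scaled and shifted, number at least $\log_2\kappa-3$ on these matrices. For such steps, the indefinite entry in Table 8.1 of the report can hold only because its term $O(H)$ absorbs the missing $0.5\log_2\kappa$.

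# 8 Conclusion

The main estimate of [PKRC01] follows from inequality (3.2) and identity (2.3), with a constant in place of $O(H)$. For fixed $\epsilon$, Theorem 7.1 shows that the resulting count is optimal up to an additive constant among the processes described there. We have not treated rounding errors or the extension to generalized inverses outlined in Section 11 of the report.
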